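# Learning a Convex Class Is as Hard as Learning It Agnostically

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for convex classes of functions, assuming that the target lies in the class saves essentially no computation. A distribution-free learner for mixtures of functions from an arbitrary class $\mathcal C$ can be converted into an agnostic learner for $\mathcal C$, with polynomial overhead and a constant-factor loss in accuracy. If the given learner uses $M$ examples, it need only handle mixtures of $O(\epsilon^{-2}\log^2M)$ components. The conversion uses advice that is independent of the distribution, and it applies at every scale from polynomial to subexponential time. As a consequence, learning $k$-CNF formulas with hidden variables, a problem posed by Kearns, Schapire and Sellie, is equivalent to agnostically learning conjunctions. So is learning coverage functions from exact values. For polynomial time we also prove the $k$-CNF equivalence without advice. Finally, we give a quasi-polynomial algorithm for $k$-CNF when no hidden variable is nearly determined by the others.

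**Keywords:** agnostic learning, hidden variables, probabilistic concepts, coverage functions, computational learning theory

## 1. Introduction

The PAC model (Valiant, 1984) assumes that the labels come from a function in a known class. The agnostic model (Haussler, 1992; Kearns, Schapire & Sellie, 1994) assumes nothing about them, and efficient algorithms in it are scarce. Conjunctions illustrate the gap. They are easy to PAC learn, whereas the agnostic algorithm of Diakonikolas, Kane and Ren (2025) takes time $2^{\tilde O(n^{1/3})}$ at constant accuracy.

Kearns, Schapire and Sellie proposed *hidden variables* as a model between these two. The target is simple, but some of its inputs are unobserved. They gave an algorithm for $k$-term DNF in this model and asked whether $k$-CNF can be handled as well. Behind this lies a broader question: how far can the target assumption be relaxed before it stops helping?

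We show that convexity is already too far. Hiding variables turns a target into a mixture of its restrictions, and we prove that a learner for mixtures of functions from any class $\mathcal C$ yields an agnostic learner for $\mathcal C$. If $\mathcal C$ is convex and satisfies mild closure conditions, those mixtures belong to $\mathcal C$. Learning $\mathcal C$ under its own target assumption is then equivalent to learning it agnostically. This covers coverage functions, mixtures of halfspaces or of decision trees, and networks that average a layer of bounded units.

The general reduction is non-uniform: it turns circuits into circuits. For the $k$-CNF question we also give a uniform polynomial-time equivalence. These are statements of relative difficulty, and we prove no unconditional lower bound.

The closest earlier work is by Feldman and Kothari (2014), who reduce learning *disjoint* DNF to learning coverage functions. We replace disjoint DNF by general DNF when the coverage function is small, and obtain an equivalence with agnostic learning when its size is unrestricted. Conditional superpolynomial lower bounds are known for DNF and for decision trees (Daniely & Shalev-Shwartz, 2016; Vardi, 2026). Such bounds leave open everything between quasi-polynomial and subexponential time, and our equivalences apply throughout that range.

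Hopkins, Kane, Lovett and Mahajan (2022) give a general reduction from agnostic to realizable learning, but it enumerates labelings of a sample and can take exponential time. Casacuberta et al. (2026) efficiently reduce agnostic learning to multiaccuracy, using an oracle that must itself work for arbitrary labels. The easy direction of our equivalence, from agnostic learning to regression over mixtures, is known (see, for instance, Alabi, Immorlica & Kalai, 2018).

Our proof combines three existing ideas. The first is to correct channel noise through feedback, as in Schalkwijk and Kailath (1966). The second is Yao's (1982) hybrid argument, which Vadhan (2017) and Kothari and Livni (2018) use to turn refutation into learning. The third is to turn a minimax strategy into short advice (Lipton & Young, 1994). What is new is the use of feedback to assemble agnostic data into data that obey a mixture model up to exponentially small error.

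Section 2 gives definitions and a boosting lemma. Section 3 proves the main theorem. Section 4 applies it to hidden variables and coverage functions, and Section 5 gives the algorithm for $k$-CNF. Section 6 lists open problems.

## 2. Definitions and models

Let $X_n=\{0,1\}^n$. Logarithms are to base 2, and $\gamma\le 1/2$ always denotes a power of two.

### 2.1. Learners and advice

A *learner* is a randomized circuit that receives $M$ independent examples and one further instance, and outputs a prediction. Fixing the examples and coins fixes a hypothesis $h$, whose form is unrestricted. The *size* of the circuit includes its input wires. Up to polynomial factors, a family of such circuits is the same as an algorithm with *advice*, a string that depends on $n$ and the accuracy but not on the distribution.

All guarantees must hold for every distribution on instances. Unless a confidence is specified, they hold in expectation. We use three kinds of learner with accuracy $\epsilon$ for a class of functions $p:X_n\to[0,1]$.

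- A *Bayes learner* sees labels that are 1 with probability $p(x)$, for some $p$ in the class. Its prediction error exceeds the optimum by at most $\epsilon$. Equivalently,
$$\mathbf E\big[\,|2p(x)-1|\cdot\mathbf 1\{h(x)\ne \mathbf 1\{p(x)\ge 1/2\}\}\big]\le\epsilon .$$
- A *value learner* sees $p(x)$ itself and achieves $\mathbf E|h-p|\le\epsilon$. The labels are either *exact* or *$B$-bit*, meaning rounded to the nearest multiple of $2^{-B}$.
- An *agnostic learner* sees examples $(x,Y)$ from an arbitrary distribution on $X_n\times\{0,1\}$. Its loss exceeds that of the best function in the class by at most $\epsilon$. We use prediction loss for Boolean classes and quadratic loss otherwise.

A label in $[0,1]$ can be replaced by a random bit with the same mean without changing excess quadratic loss. If $\mathbf E[Y\mid x]=p(x)$, the excess quadratic loss of $h$ over $p$ is $\mathbf E(h-p)^2$, and thresholding $h$ at $1/2$ gives excess prediction error at most $2\mathbf E|h-p|$. Thus an agnostic learner for quadratic loss yields learners of the first two kinds.

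### 2.2. Mixtures and hidden variables

A *mixture* over $\mathcal C$ is a convex combination of functions in $\mathcal C$ and the constants 0 and 1. We write $\mathcal C^{(r)}$ for the class of functions on $X_n^r$ of the form
$$p(z_1,\dots,z_r)=w_0+\sum_{j=1}^r w_jc_j(z_j),\qquad c_j\in\mathcal C,\quad w_j\ge0,\quad \sum_{j=0}^r w_j\le1. \tag{1}$$

In a hidden variable problem, a Boolean function $f(x,u)$ labels the visible assignment $x$. The hidden assignment $u$ is drawn independently of $x$ from an unknown distribution. The goal is Bayes learning of $p_f(x)=\Pr_u[f(x,u)=1]$, which is a mixture of the restrictions $f(\cdot,u)$. Complexity is measured in the total number of variables.

A *coverage function* is a mixture of monotone disjunctions, and its *size* is the number of disjunctions. If $p$ is a mixture of conjunctions, then $1-p$ is a coverage function of the $2n$ literals.

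### 2.3. Tasks and weak learning

A *task* is a pair $\tau=(D_+,D_-)$ of distributions on $X_n$. Define
$$\Delta_\tau(g)=\tfrac12\big(\mathbf E_{D_+}g-\mathbf E_{D_-}g\big).$$
A *weak learner with advantage $\alpha$* for a family $\Theta$ of tasks receives draws from $D_+$ and $D_-$. It outputs $g:X_n\to\{\pm1\}$ such that $\mathbf E\,\Delta_\tau(g)\ge\alpha$ whenever $\tau\in\Theta$. Let $\Theta_\gamma(\mathcal C)$ be the family of tasks with $\Delta_\tau(c)\ge\gamma$ for some $c\in\mathcal C$.

The next lemma is a version of agnostic boosting (Kalai, Mansour & Verbin, 2008; Feldman, 2010; Gopalan et al., 2023). We include a proof of the form we need.

**LEMMA 1** *Let $\mathcal C$ be a class of functions $X_n\to[0,1]$. Suppose $\Theta_\gamma(\mathcal C)$ has a weak learner with advantage $\alpha$. Then, with overhead polynomial in $1/\alpha$, $1/\gamma$ and $\log(1/\delta)$, one can find, for any distribution of $(x,Y)$, a function $h:X_n\to[0,1]$ that with probability at least $1-\delta$ satisfies*
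$$\mathbf E(Y-h)^2\le \mathbf E(Y-p)^2+6\gamma\quad\text{for every mixture $p$ over }\mathcal C,\tag{2}$$
$$\Pr[Y\ne\bar h]\le\Pr[Y\ne c]+6\gamma\quad\text{for every Boolean }c\in\mathcal C,\tag{3}$$
*where $\bar h=\mathbf 1\{h\ge1/2\}$.*

**Proof:** We may assume that $\alpha\le\gamma$ and that $\alpha$ is a power of two. Start with $h=0$, and write $\rho=Y-h(x)$.

In each stage, attach to each example a random sign with mean $\rho/2$. Let $\tau$ consist of the two conditional distributions of $x$ given this sign. The sign probabilities $\pi_\pm$ lie in $[1/4,3/4]$, so both distributions are easy to sample. For every function $g$,
$$\operatorname{Cov}(\rho,g)=8\pi_+\pi_-\Delta_\tau(g),\qquad 3/2\le8\pi_+\pi_-\le2. \tag{4}$$

Run the weak learner $O(\alpha^{-1}\log(1/\alpha\delta))$ times. Call its outputs, together with $1$, $h$ and $\bar h$, the *tests*. Estimate $\mathbf E[\rho g]$ within $\alpha/16$ for each test $g$. If some estimate has magnitude at least $\alpha/4$, add $\pm\alpha g/8$ to $h$, with the sign of the estimate, and clip to $[0,1]$. This lowers $\mathbf E\rho^2$ by at least $2(\alpha/8)(3\alpha/16)-\alpha^2/64=\alpha^2/32$. Otherwise stop. There are $O(\alpha^{-2})$ stages, and at the end every test has $|\mathbf E[\rho g]|\le5\alpha/16$.

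Suppose that $\operatorname{Cov}(\rho,c)\ge2\gamma$ at some stage, with $c\in\mathcal C$. Then $\tau\in\Theta_\gamma(\mathcal C)$ by (4). Each run achieves $\Delta_\tau(g)\ge\alpha/2$ with probability at least $\alpha/2$. So with high probability some test has $\operatorname{Cov}(\rho,g)\ge3\alpha/4$. Since $\operatorname{Cov}(\rho,g)\le|\mathbf E[\rho g]|+|\mathbf E\rho|$, the algorithm does not stop at this stage.

Hence, with probability at least $1-\delta$, the final $h$ has $\mathbf E[\rho p]\le2\gamma+5\alpha/16$ for every mixture $p$. The excess loss in (2) is at most $2\mathbf E[\rho(p-h)]\le6\gamma$. The excess loss in (3) equals
$$\mathbf E[(\bar h-c)(1-2h)]+2\mathbf E[\rho(c-\bar h)].$$
The first term is nonpositive and the second is at most $6\gamma$. □

## 3. Agnostic learning from mixtures

The following is our main result. It makes no assumption on $\mathcal C$, not even that its members can be evaluated efficiently.

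**THEOREM 1** *Let $\mathcal C$ be any class of functions $X_n\to[0,1]$. Let $L$ be a positive integer and $r=4L^2/\gamma^2$. Suppose there is a learner of size $S$ and accuracy $\gamma/128$ that uses $M$ examples, where*
$$2^L\ge512(M+1)^2,\tag{5}$$
*and that is one of the following:*

*(a) a Bayes learner for $\mathcal C^{(r)}$;*

*(b) a value learner for $\mathcal C^{(r)}$ from $B$-bit labels, where $\log(8/\gamma)\le B\le L$;*

*(c) a value learner from exact labels for the mixtures (1), with indicators of single points of $X_n^r$ allowed as further components.*

*Then there is a learner of size $\mathrm{poly}(S,\log(1/\delta))$ that achieves (2) and (3) with probability at least $1-\delta$ on every distribution over $X_n\times\{0,1\}$.*

To see the difficulty, take a task $\tau$ with $\Delta_\tau(c)\ge\gamma$. We could encode a sign $\sigma$ by $r$ draws from $D_\sigma$. The average of $c$ over the draws is a mixture, and $\sigma$ predicts its value to within about $r^{-1/2}$. But a learner using many more than $r$ examples may be sensitive to an error of that size, so its guarantee does not apply to labels simulated from $\sigma$.

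We will let later draws cancel the fluctuations of earlier ones. Measuring a fluctuation requires knowing $c$, which seems circular. We avoid this by using an independent task in each round, much as independent keys are used in cryptography to avoid key cycles.

### 3.1. Encoders with feedback

Fix a family $\Theta$ of tasks. An *encoder* with $L$ rounds of length $b$ turns tasks $\tau_1,\dots,\tau_L\in\Theta$ and a message $\sigma\in\{\pm1\}$ into a random *codeword* $z\in X_n^{Lb}$.

In round $\ell$ it chooses signs $s_{\ell,1},\dots,s_{\ell,b}$ by a randomized rule. The rule may depend on $\sigma$, on $\tau_1,\dots,\tau_{\ell-1}$, and on the instances drawn in earlier rounds. It may not depend on $\tau_\ell,\dots,\tau_L$, and it need not be computable. Each $z_{\ell,i}$ is then drawn independently from the distribution in $\tau_\ell$ indexed by $s_{\ell,i}$.

Now generate $M+1$ independent pairs $(z^0,\sigma^0),\dots,(z^M,\sigma^M)$, using uniform messages and the same $L$ tasks. A *decoder* is a randomized circuit $A$ that sees all of this except $\sigma^0$. It must output $\sigma^0$ with probability at least $3/4$, for every choice of the tasks.

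**LEMMA 2** *Suppose an encoder for $\Theta$ has a decoder of size $S$, and let $Q=(M+1)Lb$. Then $\Theta$ has a weak learner of size $\mathrm{poly}(S)$ with advantage $1/(4Q)$. If $L=1$ and both the sign rule and the decoder are efficient algorithms, the weak learner needs no advice.*

**Proof:** First fix a finitely supported distribution $\pi$ on $\Theta$, and draw $\tau_1,\dots,\tau_L$ independently from $\pi$. Order the $Q$ draws in the $M+1$ codewords by round, so that all first-round draws precede all second-round draws, and so on.

In experiment $H_q$, the first $q$ draws use the signs chosen by the encoder, and the rest use fresh uniform signs. Let $e_q$ be the expectation of $\sigma^0A$ in $H_q$. In $H_0$ the decoder's input is independent of $\sigma^0$, so $e_0=0$. By assumption $e_Q\ge1/2$.

Choose $q$ uniformly from $\{1,\dots,Q\}$, and let $\ell$ be the round of draw $q$. Let the *context* $\omega$ consist of $q$ and the following data from $H_q$:

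- all messages, and the coins of $A$;
- all signs used in round $\ell$, including the sign $s$ of draw $q$;
- all instances drawn outside round $\ell$.

Given $q$, the context is independent of $\tau_\ell$. Indeed, the earlier rounds and the signs of round $\ell$ involve only $\tau_1,\dots,\tau_{\ell-1}$. The later rounds use fresh signs and involve only $\tau_{\ell+1},\dots,\tau_L$.

Each context defines a deterministic circuit $W_\omega$, whose input is $Q$ draws from each side of an unknown task and a test instance $x$. It puts $x$ in position $q$, and fills the other positions of round $\ell$ with distinct draws of the prescribed signs. It takes everything else from $\omega$ and outputs $s\sigma^0A$. Write $a(\omega,\tau)$ for the expected value of $\Delta_\tau$ on the resulting hypothesis.

Experiments $H_q$ and $H_{q-1}$ differ only in whether draw $q$ has sign $s$ or a uniform sign. Therefore
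$$e_q-e_{q-1}=\tfrac12\Big(\mathbf E[\sigma^0A\text{ with }x\sim D_s]-\mathbf E[\sigma^0A\text{ with }x\sim D_{-s}]\Big)=\mathbf E_{\omega\mid q}\,\mathbf E_{\tau\sim\pi}\,a(\omega,\tau),$$
where the second equality uses the independence just noted. Averaging over $q$ gives
$$\mathbf E_\omega\,\mathbf E_{\tau\sim\pi}\,a(\omega,\tau)\ge\frac1{2Q}.\tag{6}$$

If $L=1$, a context contains no instances and its distribution does not depend on $\pi$. Sampling a context then gives the claimed algorithm.

In general, the set of possible contexts is finite. By (6), every point in the closed convex hull of the vectors $a(\cdot,\tau)$ has a coordinate that is at least $1/(2Q)$. The minimax theorem gives a single distribution $\nu$ on contexts with
$$\mathbf E_{\omega\sim\nu}\,a(\omega,\tau)\ge \frac1{2Q}\qquad\text{for every }\tau\in\Theta.$$

The circuits $W_\omega$ have $(2Q+1)n$ input bits. By Hoeffding's inequality and a union bound, there is a list of $O(Q^3n)$ contexts whose average output is within $1/(4Q)$ of the $\nu$-average on every input. This list is the advice. The weak learner runs $W_\omega$ for a uniformly random $\omega$ in the list. □

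### 3.2. Steering an additive score

For each $\tau\in\Theta_\gamma(\mathcal C)$, fix $c_\tau\in\mathcal C$ with $\Delta_\tau(c_\tau)\ge\gamma$, and set
$$\mu_\tau=\tfrac12(\mathbf E_{D_+}c_\tau+\mathbf E_{D_-}c_\tau),\qquad \phi_\tau=\frac{\gamma}{\Delta_\tau(c_\tau)}(c_\tau-\mu_\tau).$$
Then $\phi_\tau$ has mean $\pm\gamma$ under $D_\pm$, and its values lie in an interval of length at most 1.

Let $b=4L/\gamma^2$, so that $Lb=r$. Given $\tau_1,\dots,\tau_L$, define
$$a_\ell(z)=\frac1b\sum_{i=1}^b\phi_{\tau_\ell}(z_{\ell,i}),\qquad \Phi(z)=\sum_{\ell=1}^L2^{-\ell}a_\ell(z).$$
Numbering the $r$ positions consecutively, we can write
$$\Phi(z)=\sum_{j=1}^r v_j\big(c_j(z_j)-\mu_j\big),\qquad v_j\ge0,\quad\sum_jv_j\le1,\quad\mu_j\in[0,1].\tag{7}$$
Call a pair $(z,\sigma)$ *good* if $|\Phi(z)-\sigma\gamma/2|\le\gamma2^{-L-1}$.

**LEMMA 3** *There is an encoder for $\Theta_\gamma(\mathcal C)$ that, for all tasks and both messages, produces a good pair with probability at least $1-2^{-L}$.*

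**Proof:** The encoder maintains an aim $t_\ell\in[-\gamma,\gamma]$, starting from $t_1=\sigma\gamma$. In round $\ell$ it chooses independent signs with mean $t_\ell/\gamma$. Afterward it sets $t_{\ell+1}=2(t_\ell-a_\ell)$, clipped to $[-\gamma,\gamma]$. The aim $t_\ell$ depends only on $\sigma$ and on earlier tasks and instances, as required.

Given the past, $a_\ell$ is an average of $b$ independent variables with mean $t_\ell$. Clipping occurs only if $|a_\ell-t_\ell|>\gamma/2$. By Hoeffding's inequality, this has probability at most $2e^{-b\gamma^2/2}=2e^{-2L}$. So no clipping occurs in any round, except with probability $2Le^{-2L}\le2^{-L}$.

Without clipping, $a_\ell=t_\ell-t_{\ell+1}/2$, and the score telescopes:
$$\Phi=\sum_{\ell=1}^L\big(2^{-\ell}t_\ell-2^{-\ell-1}t_{\ell+1}\big)=\frac{\sigma\gamma}2-2^{-L-1}t_{L+1}.\qquad\square$$

### 3.3. Using the learner as a decoder

**Proof of Theorem 1:** By Lemmas 1 and 2, it suffices to build a decoder of size $\mathrm{poly}(S)$ for the encoder of Lemma 3.

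Fix the tasks. Let $\psi(t)=1/2+t/4$ and $p=\psi\circ\Phi$. By (7), $p$ has the form (1), with $w_0\in[1/4,1/2]$ and total weight at most $3/4$. For a good pair we have $\sigma\Phi(z)\ge\gamma/4$, so $p(z)-1/2$ has sign $\sigma$.

In each case, the decoder gives the learner $z^1,\dots,z^M$ with labels computed from their messages. It outputs $+1$ exactly when $h(z^0)\ge1/2$.

*(a)* Label $z^j$ by a coin whose bias is within $2^{-L}$ of $\psi(\sigma^j\gamma/2)$. Compare this with an ideal experiment in which the bias is $p(z^j)$. The learner's guarantee applies to the ideal experiment.

Since $\psi'\ge1/8$, a good test pair has $|2p(z^0)-1|\ge\gamma/16$. The probability that the test pair is good and is decoded wrongly is therefore at most $(\gamma/128)/(\gamma/16)=1/8$. Since $\psi'\le1/2$, the real and ideal labels can be coupled so that each differs with probability at most $3\cdot2^{-L}$. The decoder errs with probability at most $1/8+3(M+1)2^{-L}\le1/4$.

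*(b)* Label $z^j$ by $1/2+\sigma^j\gamma/8$, which is a multiple of $2^{-B}$. For a good pair, this differs from $p(z^j)$ by less than $2^{-B-1}$, so it is exactly the $B$-bit label. Decoding a good test pair wrongly forces $|h(z^0)-p(z^0)|\ge\gamma/16$. The decoder errs with probability at most $1/8+(M+1)2^{-L}\le1/4$.

*(c)* Use the same labels as in (b). For the analysis, draw a pool of $P=16(M+1)^2$ independent pairs, and select the decoder's $M+1$ pairs from the pool with replacement. An index repeats with probability at most $1/32$, so this changes the error probability by at most $1/32$. By (5), every pair in the pool is good, except with probability $1/32$.

When all pairs are good, equal codewords carry equal messages, and we may define
$$p'=p-2^{-L}+\sum_{(z,\sigma)}\Big(\frac12+\frac{\sigma\gamma}8-p(z)+2^{-L}\Big)\mathbf 1_z ,$$
where the sum runs over the distinct pairs in the pool. The new weights are nonnegative and total at most $2P2^{-L}\le1/16$, and the constant term stays nonnegative. So $p'$ is a permitted target, and our labels are its exact values on the pool. Apply the learner's guarantee to $p'$ and the uniform distribution on the pool. As in (b), it bounds the decoding error by $1/8$. The total error is at most $3/16$. □

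Case (a) used only that $\psi(0)=1/2$ and $1/8\le\psi'\le1/2$ on $[-1,1]$. It therefore holds for a Bayes learner for the targets $\psi\circ\Phi$, for any fixed $\psi$ with these properties. We use this in Section 4.1.

### 3.4. Convex classes

By a *scale* we mean one of the following four bounds on size:

- $\mathrm{poly}(n/\epsilon)$;
- polynomial in $n$ for each fixed $\epsilon$;
- $\exp(\mathrm{polylog}(n/\epsilon))$;
- $\exp(O((n/\epsilon)^a))$ for every $a>0$.

**COROLLARY 1** *Let $\mathcal F=(\mathcal F_n)$ be a family of convex classes of functions $X_n\to[0,1]$ that contains the constants and is closed under inserting irrelevant variables. At each scale, the following are equivalent for algorithms with advice:*

1. *$\mathcal F$ is agnostically learnable under quadratic loss.*
2. *$\mathcal F$ has a Bayes learner.*
3. *$\mathcal F$ has a value learner from $B$-bit labels, for some $B$ with $\log(4/\epsilon)\le B=O((n/\epsilon)^{1/3})$.*

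*If $\mathcal F$ contains the indicators of single points, these are also equivalent to having a value learner from exact labels.*

**Proof:** Statement 1 implies the others by Section 2.1, using agnostic accuracy $\Theta(\epsilon^2)$. For statement 3, note that rounding moves each label by at most $\epsilon/8$.

Conversely, the closure assumptions give $\mathcal F_n^{(r)}\subseteq\mathcal F_{nr}$. Run the given learner in dimension $nr$ with accuracy $\gamma/128$. At every scale, both $\log M$ and $B$ are $O((nL^2/\gamma^3)^{1/3})$, where the constant may depend on $\gamma$ at the second scale. So some $L=O(n/\gamma^3)$ satisfies (5) and $B\le L$. Theorem 1 now applies, and each scale is preserved by the resulting polynomial changes in dimension and size. □

Convexity cannot simply be dropped. Conjunctions are learnable from exact labels, but under the assumption of Daniely and Shalev-Shwartz (2016) they are not agnostically learnable in polynomial time.

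## 4. Hidden variable problems

### 4.1. $k$-CNF formulas and coverage functions

**THEOREM 2** *Fix $k\ge2$. At each scale, the following problems are equivalent for algorithms with advice:*

1. *agnostically learning conjunctions;*
2. *learning $k$-CNF formulas with hidden variables;*
3. *learning 2-CNF formulas whose hidden variables are mutually independent;*
4. *learning coverage functions of unrestricted size from exact labels.*

**Proof:** Suppose we can solve problem 1. Given a task, label draws from $D_+$ by 1 and draws from $D_-$ by 0, with equal probabilities. A Boolean function $c$ then has error $1/2-\Delta_\tau(c)$. If $h$ comes from an agnostic learner with accuracy $\gamma/2$, then $2h-1$ has advantage $\gamma$ on $\Theta_\gamma(\mathcal C)$, where $\mathcal C$ is the class of conjunctions. By Lemma 1, we can agnostically learn mixtures of conjunctions under quadratic loss.

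This solves problem 4. It also solves problem 2. Introduce a feature for each of the at most $(2n+1)^k$ clauses of width at most $k$ on the visible variables. Each restriction $f(\cdot,u)$ is a conjunction of these features, so $p_f$ is a mixture of such conjunctions. Neither reduction adds advice.

Problem 3 is a special case of problem 2. A solution to problem 4 solves problem 1 by Theorem 1(c), with $L$ chosen as in Corollary 1, since indicators of points are conjunctions.

It remains to reduce problem 1 to problem 3. Take $\psi(t)=e^{t/2}/2$, which has the properties listed after the proof of Theorem 1. For $\Phi$ as in (7), with each $c_j$ a conjunction on block $z_j$, let
$$f=u_0\wedge\bigwedge_{j=1}^r\ \bigwedge_{\text{literals }\lambda\text{ of }c_j}(u_j\vee\lambda).$$
Choose the hidden variables independently, with
$$\Pr[u_j=1]=e^{-v_j/2}\quad(j\ge1),\qquad \Pr[u_0=1]=\tfrac12\exp\Big(\tfrac12\sum_jv_j(1-\mu_j)\Big)<1 .$$
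Then $p_f(z)=\Pr[u_0=1]\prod_je^{-v_j(1-c_j(z_j))/2}=\psi(\Phi(z))$. The formula has $nr+r+1$ variables, so Theorem 1(a) applies as before. □

The small number of components in Theorem 1 also bears on the $n^{O(k)}$ algorithm of Kearns, Schapire and Sellie for $k$-term DNF with hidden variables. A mixture (1) of conjunctions is induced by the formula $u_0\vee\bigvee_ju_jc_j$, with at most one hidden variable true. Suppose the exponent $O(k)$ could be lowered to $O(k^a)$ for some $a<1/2$, keeping polynomial dependence on $1/\epsilon$. Then (5) would hold with $L=(\gamma^{-1}\log n)^{O(1)}$. Conjunctions would be agnostically learnable, with advice, in quasi-polynomial time at every fixed accuracy.

### 4.2. Removing the advice for polynomial time

For the question in its original form, we can replace feedback by a polynomial that is very flat at two points. This costs a polynomial factor in accuracy.

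**THEOREM 3** *Fix $k\ge2$. There is a $\mathrm{poly}(n/\epsilon)$-time algorithm for $k$-CNF with hidden variables if and only if there is one for agnostically learning conjunctions. No advice is used.*

**Proof:** The "if" direction was shown in Theorem 2. For the converse, suppose that 2-CNF on $N$ variables, some hidden, is learnable in time $(N/\epsilon)^a$ for an integer $a$. Every mixture of conjunctions on $N_0$ variables is induced by the formula $\bigwedge_\lambda(\lambda\vee u_\lambda)$, which has one hidden variable per literal. So the algorithm is a Bayes learner for such mixtures, with $N=3N_0$.

Use the one-round encoder whose $b$ signs all equal $\sigma$. Fix a task and a conjunction $c$ with means $\theta_\pm=\mathbf E_{D_\pm}c$, where $\theta_+-\theta_-\ge2\gamma$. Put $d=4a+4$ and define
$$\bar c=\frac1b\sum_{i=1}^b c(z_i),\qquad t=\frac{\bar c-\theta_-}{\theta_+-\theta_-},\qquad G=1-2(1-t^d)^d .$$

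We first turn $G$ into a mixture. As a polynomial in $\bar c$, it has degree $d^2$, and the absolute values of its coefficients sum to at most $\Lambda=3(2/\gamma)^{d^2}$. Each power of $\bar c$ is an average of conjunctions of at most $d^2n$ literals. Negative coefficients can be removed using the identity
$$-\lambda_1\cdots\lambda_j=-1+\sum_{i=1}^j\lambda_1\cdots\lambda_{i-1}\bar\lambda_i .$$
Thus $G$ is a constant in $[-\Lambda,0]$ plus a nonnegative combination of conjunctions of total weight at most $d^2n\Lambda$. Let $\kappa$ be the largest power of two not exceeding $1/(2d^2n\Lambda)$. Then $p=1/2+\kappa G$ is a mixture of conjunctions. Note that $\kappa$ depends neither on the task nor on $b$.

Next we show that $G$ is close to $\sigma$. Let $\zeta=b^{-1/4}$, with $b$ large enough that $d\zeta\le1/2$. By Hoeffding's inequality, $|t-\mathbf 1\{\sigma=1\}|\le\zeta$ except with probability $2e^{-8\gamma^2\sqrt b}$. If $|t|\le\zeta$, then $|G+1|\le4d\zeta^d$. If $|t-1|\le\zeta$, then $|1-t^d|\le2d\zeta$. In both cases,
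$$|G-\sigma|\le\xi:=2(2d\zeta)^d=O(b^{-a-1}).$$

The decoder labels each training codeword by a coin of bias $1/2+\kappa\sigma^j$ and runs the learner with accuracy $\kappa/8$. This takes $M\le(24nb/\kappa)^a$ examples. When $|G-\sigma|\le\xi\le1/2$, we have $\sigma(2p-1)\ge\kappa$. The coupling in Theorem 1(a) therefore bounds the decoding error by
$$\tfrac18+(M+1)\big(\xi+2e^{-8\gamma^2\sqrt b}\big).$$
Since $(M+1)\xi\le\mathrm{poly}(n/\gamma)/b$, a sufficiently large $b=\mathrm{poly}(n/\gamma)$ makes this at most $1/4$. The one-round case of Lemma 2, followed by Lemma 1, completes the proof. □

Kearns, Schapire and Sellie showed that agnostic learning of conjunctions implies PAC learning of DNF. A positive answer to their $k$-CNF question, even for $k=2$, would therefore give a polynomial-time algorithm for DNF.

### 4.3. Small coverage functions and DNF

Feldman and Kothari allow the running time to depend on the size of the coverage function. A second encoder extends their hardness result from disjoint DNF to all DNF.

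**THEOREM 4** *Suppose coverage functions of size $s$ are learnable from exact labels in time polynomial in $n$, $s$ and $1/\epsilon$. Then DNF formulas are PAC learnable in polynomial time with advice. The same holds with "quasi-polynomial" in both places.*

**Proof:** Let $\Theta$ consist of the tasks for which some conjunction $c_\tau$ has $\mathbf E_{D_-}c_\tau=0$ and $\mathbf E_{D_+}c_\tau\ge1/m$. The positive and negative example distributions of any $m$-term DNF form such a task.

Use $L$ rounds of length one. In round $\ell$, choose the sign $+$ exactly when $\sigma=1$ and $c_{\tau_j}(z_j)=0$ for every $j<\ell$. Then $\sum_\ell c_{\tau_\ell}(z_\ell)=\mathbf 1\{\sigma=1\}$, except with probability $e^{-L/m}$.

The function $1-\frac1L\sum_\ell c_{\tau_\ell}(z_\ell)$ is a coverage function of size $L$ on $2nL$ literals. Outside the exceptional event, its exact value is $1-\mathbf 1\{\sigma=1\}/L$. Give these labels to the learner with accuracy $1/(16L)$, and threshold its prediction at $1-1/(2L)$. The decoding error is at most $1/8+(M+1)e^{-L/m}$. This is at most $1/4$ for some $L=m\cdot\mathrm{polylog}(nm)$.

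Lemma 2 gives a weak learner with advantage $\alpha=1/(4Q)$. By repetition and testing, we find $g$ with $\Delta_\tau(g)\ge\alpha/4$. If the two labels have probabilities $\pi_\pm$, the correlation of $g$ with the $\pm1$ label is at least $\Delta_\tau(g)-|\pi_+-\pi_-|$. So either $g$ or a constant has correlation at least $\alpha/8$. Boosting (Schapire, 1990) completes the proof. □

## 5. A tractable hidden variable problem

The formulas in Theorem 2 contain hidden variables that are very rarely false. Without such variables, $k$-CNF is learnable in polynomial time at every fixed accuracy.

Call a hidden distribution *$\beta$-balanced* if each variable takes each value with probability at least $\beta$, given any assignment to the other hidden variables. The uniform distribution is one example. The visible distribution remains arbitrary.

**THEOREM 5** *Fix $k\ge2$ and $\beta>0$. If $f$ is a $k$-CNF and the hidden distribution is $\beta$-balanced, then in time $n^{O(\log^{k-1}(1/\epsilon))}$ one can find, with probability at least $1-\epsilon$, a hypothesis $h$ with $\mathbf E|h-p_f|\le\epsilon$.*

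The proof combines sunflower approximation of formulas (Erdős & Rado, 1960; Razborov, 1985; see also Gopalan, Meka & Reingold, 2013) with the greedy method of Kearns and Schapire (1994) for probabilistic decision lists.

**Proof:** Discard tautological clauses, and write $p=p_f$. We first show that every $x$ satisfies a term $T_x$ of width $W=O(\log^{k-1}(1/\epsilon))$ such that
$$T_x(x')=1\ \Longrightarrow\ p(x')\le p(x)+\epsilon.\tag{8}$$

An *$m$-sunflower* consists of $m$ distinct clauses that contain a common set of literals, the *core*, and whose remainders use pairwise disjoint variables. A family of clauses of width at most $j\le k$ with no $(m+1)$-sunflower has at most $(2km+1)^j$ members. To see this, take a maximal collection of nonempty clauses on disjoint variables. It has at most $m$ members, so every nonempty clause contains one of at most $2km$ literals. For each such literal, delete it from the clauses containing it and apply induction on $j$.

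Consider the clauses of $f$ whose visible part is nonempty and is falsified by $x$. Let $\Gamma$ be the set of their hidden parts, each of width at most $k-1$. Choose a maximal $\Gamma'\subseteq\Gamma$ with no $(m+1)$-sunflower, so that $|\Gamma'|\le(2km+1)^{k-1}$.

By maximality, every omitted clause contains the core of an $m$-sunflower in $\Gamma'$. There are at most $2^k|\Gamma'|$ such cores; fix one sunflower for each. An assignment that satisfies $\Gamma'$ but not $\Gamma$ falsifies one of these cores, and hence satisfies all $m$ of the corresponding remainders. By balance,
$$\Pr_u[\Gamma'\text{ holds and }\Gamma\text{ fails}]\le2^k(2km+1)^{k-1}(1-\beta^k)^m.$$
This is at most $\epsilon$ for some $m=O(\log(1/\epsilon))$.

For each member of $\Gamma'$, choose a clause of $f$ that gave rise to it. Let $T_x$ assert that the visible parts of these clauses are all false. If $T_x(x')=1$, then $f(x',u)=1$ requires both $\Gamma'$ and the purely hidden clauses of $f$. On the other hand, $p(x)$ is the probability that both $\Gamma$ and those clauses hold. This proves (8).

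Now let $J\le(2n+1)^W$ be the number of terms of width at most $W$, including the empty term. Put $\eta=\epsilon/J^2$. The algorithm maintains the region $R$ on which $h$ is still undefined, initially all of $X_n$.

In each stage it uses fresh examples to estimate $\Pr[R\cap T]$ within $\eta/2$ for every term $T$. It calls $T$ *heavy* if the empirical mass is at least $\eta$. For each heavy $T$, it estimates $\mathbf E[p\mid R\cap T]$ within $\epsilon$. It picks the heavy term with the smallest estimate $v$, sets $h=v$ on $Z=R\cap T$, and removes $Z$ from $R$. When no term is heavy, it sets $h=0$ on $R$, which then has mass at most $2\eta$. No term is picked twice. Hence time $\mathrm{poly}(J/\epsilon)$ suffices for all estimates to be accurate with probability at least $1-\epsilon$.

Consider one stage. The points $x\in R$ for which $T_x$ is not heavy have total mass at most $2J\eta$. At every other point of $R$, (8) and the choice of $v$ give $v\le p(x)+2\epsilon$. Therefore
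$$\mathbf E[|p-v|\mathbf 1_Z]=\mathbf E[(p-v)\mathbf 1_Z]+2\mathbf E[(v-p)_+\mathbf 1_Z]\le5\epsilon\Pr[Z]+4J\eta .$$
Summing over at most $J$ stages gives $\mathbf E|h-p|\le5\epsilon+4J^2\eta+2\eta\le11\epsilon$. Rescaling $\epsilon$ proves the theorem. □

## 6. Open problems

The advice in Theorem 1 stores parts of codewords built from tasks whose solutions are known. Can it be eliminated for every convex class? For $k$-CNF, Theorem 3 eliminates it only at the polynomial scale.

Our reductions change the distribution on instances, so they say nothing about a learner that works only for the uniform distribution. It would be useful to know which families of distributions are rich enough for the equivalence to hold.

Finally, the complexity of agnostically learning conjunctions remains open. By Theorem 1, a quasi-polynomial algorithm at each fixed accuracy would follow, with advice, from one for a problem that has no noise beyond rounding: learning a weighted average of conjunctions on disjoint blocks of variables.
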